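\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{{\mathbb E}}
\newcommand{\calF}{{\cal F}}
\newcommand{\calL}{{\cal L}}
\newcommand{\calS}{{\cal S}}
\newcommand{\hmu}{{\widehat\mu}}
\newcommand{\hsigma}{{\widehat\sigma}}

\title{Small Sample Statistics: \\ A Short Proof by Rescaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit a theorem of Foster, Kakade and Salakhutdinov on selecting
features from a few training domains. It says that, under symmetry,
confidence intervals built from empirical variances hold simultaneously
for exponentially many features. We give a short, self-contained proof.
The sample is rescaled to a length set by the confidence level. At that
length, a single event bounds the numerator of the $T$-statistic from
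above and its denominator from below, and one expectation shows that
this event is likely. The theorem is recovered at full strength.
\end{abstract}

\section{Introduction}

A learner who has seen only $n$ domains must judge which features will
remain useful on a new one. A natural guide is how much each feature's
covariance with the target varies over the training domains. Foster,
Kakade and Salakhutdinov~\cite{FKS} justify this practice. Assuming only
symmetry, they show that the empirical variance can replace the true
one, even in a search over exponentially many features.

To see what could go wrong, suppose that the covariance of a feature is
$+1$ or $-1$ on each domain, according to a fair coin. With probability
$2^{1-n}$ all the training domains agree. The estimate is then off by
$1$ while its empirical variance is $0$. So the $T$-statistic can be
infinite with positive probability, and a proof has to control its
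denominator.

The standard argument, which is the shortest we know of in the
literature, passes through a second statistic. For centered observations
$Z_1,\ldots,Z_n$, let $W=\sum_k Z_k/(\sum_k Z_k^2)^{1/2}$. One conditions
on the magnitudes $|Z_k|$ and invokes Hoeffding's
inequality~\cite{Hoeffding}, itself proved by optimizing an exponential
moment bound. This gives a tail bound for $W$
\cite[Theorem 2.15]{PLS}. One then derives Efron's
identity~\cite{Efron},
\[
\Pr[T^2\geq t^2]=\Pr\left[W^2\geq \frac{nt^2}{n-1+t^2}\right],
\]
and estimates the resulting exponent. This is the route of~\cite{FKS}.
For related and sharper bounds under symmetry,
see~\cite{Edelman,DH,Pinelis,Fan}.

Our ingredients come from the same literature. The use of invariance
under sign changes is due to Efron~\cite{Efron}. Averaging an exponential
over signs and applying $\cosh x\leq e^{x^2/2}$ is the classical
computation behind Hoeffding's inequality for random signs. It is
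applied to symmetric data in~\cite{Pena,CG,VW}, and to data divided by
their norm in~\cite{Fan}. The closest precedent we know for our choice
of scale is Sz\'ekely~\cite{Szekely}, who uses vectors whose length
equals the threshold for $W$ to turn the worst case of the $T$-test
into a problem of covering cube vertices by a ball.

{\bf Our Contributions:\/} We fix the scale of the sample before
estimating anything. For failure probability $2e^{-L}$, we give the
sample squared length $2L$. Its sum is then likely to lie in $[-2L,2L]$.
Such a sum accounts for at most half of the squared length, so the other
half must be empirical variance. This has two consequences:
\begin{itemize}
\item The numerator and denominator of the $T$-statistic are each
  compared with a constant. There is no identity between two statistics
  to derive, no threshold to convert, and no exponent to estimate
  afterwards.
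\item The probabilistic part is one displayed line and Markov's
  inequality. There is no conditioning, no parameter to optimize, and no
  appeal to a concentration theorem.
\end{itemize}
The contribution is this shorter argument. We do not claim a new
probabilistic inequality.

\section{Setting}

We use the model of~\cite{FKS}. Domains $d_1,\ldots,d_n$, with $n\geq2$,
are drawn independently from a common distribution. Each domain
determines a distribution over input/output pairs $(X,Y)$. For a feature
$X_i$, we observe $\E[X_iY|d_k]$ for each $k$ and wish to estimate
$\E[X_iY]$. These expectations are assumed to exist and be finite. The
empirical mean and variance are:
\[
\hmu_i=\frac1n\sum_{k=1}^n\E[X_iY|d_k],\qquad
\hsigma_i^2=\frac1{n-1}\sum_{k=1}^n\bigl(\E[X_iY|d_k]-\hmu_i\bigr)^2 .
\]
A random vector is \emph{symmetric} if it has the same distribution as
its negative. Feature sets are nonempty and fixed before the domains are
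drawn. We take $0<\delta\leq1$, since the statements below are vacuous
for larger $\delta$.

\section{Feature Selection with Empirical Variances}

\subsection{Testing Individual Features}

The following is Theorem 1 of~\cite{FKS}, where it is stated under the
more restrictive condition $|\calF|\leq\frac{\delta}{2}e^{n/8}$.

\begin{theorem}\label{thm:main}
Suppose that $\E[XY|d]-\E[XY]$ is symmetric for a random domain $d$, and
that $\calF$ is a set of at most $\frac{\delta}{2}e^{n/4}$ features. With
probability greater than $1-\delta$, every $X_i\in\calF$ satisfies:
\begin{equation}\label{eq:main}
\bigl|\hmu_i-\E[X_iY]\bigr|\leq
\frac{\hsigma_i}{\sqrt n}\,\sqrt{4\log\frac{2|\calF|}{\delta}} .
\end{equation}
No further moment assumptions are needed.
\end{theorem}

The full proof is in the Appendix. It starts from the fact
that~\eqref{eq:main} is unaffected when the centered observations are
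multiplied by a common positive factor, even one that depends on the
data. Rescaling makes the observations bounded, which is why moments
play no role. They need no longer be independent, but their joint
distribution is still invariant under sign changes, and that is all the
proof uses.

\subsection{Searching over Subsets}

The bound for subset selection follows as in~\cite{FKS}. Here we assume
that the squared loss $\calL(w)=\E[(Y-w\cdot X)^2]$ is finite and that
$\E[XX^\top]$ is known. For each subset $\calS$ of features, fix an
orthonormal basis $(\widetilde X_j)$ of its span. In this basis the best
weights are $[\mu_\calS]_j=\E[\widetilde X_jY]$. Write $[\hmu_\calS]_j$
and $[\hsigma_\calS]_j^2$ for the empirical mean and variance associated
with $\widetilde X_j$.

\begin{corollary}\label{cor:subsets}
Under the same symmetry assumption, let $|\calF|=p$, $1\leq q\leq p$ and
$qp^q\leq\frac{\delta}{2}e^{n/4}$. With probability greater than
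$1-\delta$, every $\calS\subseteq\calF$ of size $q$
satisfies:\footnote{The corollary printed in~\cite{FKS} omits the factor
$4$ on $\log(2/\delta)$, which its proof produces. A coefficient of $1$
is too small: for $p=q=1$, $X=1$, $Y=d\sim N(0,1)$ and $\delta=0.01$, the
failure probability would tend to $\Pr[\chi_1^2>\log 200]\approx0.021$
as $n\to\infty$.}
\[
\calL(\hmu_\calS)-\calL(\mu_\calS)\leq
\Bigl(\sum_j[\hsigma_\calS]_j^2\Bigr)
\frac{8q\log p+4\log(2/\delta)}{n}.
\]
\end{corollary}

\section{Discussion}

The shorter argument loses nothing in the constants. Let
$L=\log(2|\calF|/\delta)$. If we keep the lower bound $2L-4L^2/n$
in~\eqref{eq:variance} below, then for every $L<n/2$ the factor $4$
in~\eqref{eq:main} can be replaced by $2(n-1)/(n-2L)$. This tends to the
Gaussian value $2$ when $L=o(n)$. It is exactly what Hoeffding's
inequality and Efron's identity give when no terms are discarded. In
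particular, the wider range in Theorem~\ref{thm:main} is also within
reach of the earlier proof.

We have not removed the exponential moment, and our proof shares this
ingredient with the standard one. There are combinatorial proofs of
Chernoff bounds that avoid it, such as Kuszmaul's~\cite{Kuszmaul}. That
proof is longer than the line it would replace here, and it gives up
constant factors in the exponent.

\appendix
\section{Appendix}

We begin with the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $L=\log(2|\calF|/\delta)$, so that $0<L\leq n/4$. Fix a feature
$X_i$, let $Z_k=\E[X_iY|d_k]-\E[X_iY]$, and set
\[
U=\sqrt{2L}\,\frac{Z}{\|Z\|_2},\qquad S=\sum_{k=1}^nU_k ,
\]
with $U=0$ if $Z=0$.

\emph{The bound~\eqref{eq:main} holds whenever $|S|\leq2L$.} This is
trivial if $Z=0$. Otherwise, the empirical variance $s^2$ of
$U_1,\ldots,U_n$ satisfies
\begin{equation}\label{eq:variance}
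ns^2\geq(n-1)s^2=2L-\frac{S^2}{n}\geq2L-\frac{4L^2}{n}\geq L .
\end{equation}
Hence $|S/n|\leq2L/n\leq s\sqrt{4L/n}$. Multiplying by
$\|Z\|_2/\sqrt{2L}$ gives~\eqref{eq:main}.

\emph{The event $|S|>2L$ is unlikely.} The $Z_k$ are independent and
symmetric, so changing the signs of any fixed set of coordinates
preserves the distribution of $Z$. It also preserves $\|Z\|_2$, and
therefore the distribution of $U$. Averaging over all sign changes,
\[
\E\,e^{\pm S}
=\E\Bigl[2^{-n}\sum_{\epsilon\in\{-1,1\}^n}e^{\epsilon\cdot U}\Bigr]
=\E\prod_{k=1}^n\cosh U_k
\leq\E\,e^{\|U\|_2^2/2}\leq e^L ,
\]
where $\cosh x\leq e^{x^2/2}$ holds term by term in the power series, as
$(2m)!\geq2^mm!$. Taking expectations in
$\mathbf 1\{|S|>2L\}<e^{-2L}(e^S+e^{-S})$ gives
\[
\Pr[\,|S|>2L\,]<2e^{-L}=\delta/|\calF| .
\]
Summing over the features in $\calF$ completes the proof.
\end{proof}

It remains to deduce the corollary.

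\begin{proof}[Proof of Corollary~\ref{cor:subsets}]
The chosen bases contain at most $qp^q\leq p^{2q}$ elements in total.
Each is a fixed linear combination of features, so they inherit the
symmetry assumption. Apply Theorem~\ref{thm:main} to all of them. With
probability greater than $1-\delta$, for every $\calS$ and $j$,
\[
\bigl([\hmu_\calS]_j-[\mu_\calS]_j\bigr)^2\leq
[\hsigma_\calS]_j^2\,\frac{8q\log p+4\log(2/\delta)}{n}.
\]
By orthonormality, the left side summed over $j$ equals
$\calL(\hmu_\calS)-\calL(\mu_\calS)$.
\end{proof}

\end{document}
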